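\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,enumitem}
\usepackage[square,comma,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ind}{\mathbf{1}}

\title{Detecting a Planted Clique with Little Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the memory needed to detect a planted $k$-clique in one pass over the edges of an $n$-vertex random graph. For $7\log_2 n\le k\le n^{1/2-\varepsilon}$ the answer is $n^{2\pm o(1)}/k^2$ bits, even when the edges arrive in random order and computation is free. Storing a subgraph and searching it exhaustively is therefore essentially optimal. The best previous lower bounds were of order $n^2/k^4$. In particular, the $\sqrt n$ threshold of the planted clique conjecture holds unconditionally for one-pass algorithms with near-linear memory. The memory requirement is discontinuous there: it is superlinear for $k=n^{1/2-\varepsilon}$ and logarithmic for $k=3\sqrt n$. We also show that an algorithm with less memory cannot improve by more than a constant factor on counting edges (for detection) or on guessing (for finding a clique vertex). The proof controls the marginals of all orders of the posterior distribution. Unlike arguments based on data processing inequalities, it allows the memory to carry a great deal of information about the hidden set.
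\end{abstract}

\section{Introduction}

A statistical problem may be solvable from the available data and still be out of reach for an algorithm that can remember only a small part of it. \citet{shamir14} and \citet{ds18} set out to exhibit this effect in standard estimation problems, with memory budgets larger than a single data point. The latter paper did so for one weakly correlated pair of coordinates, and showed that the obvious method, which tracks as many candidate pairs as the memory allows, is optimal up to logarithmic factors.

Here we consider a hidden \emph{group} of $k$ mutually correlated variables out of $n$. For every pair of variables we observe one sign. It is $+1$ if both belong to the group, and a fair coin otherwise. Reading $+1$ as an edge gives the planted clique problem \citep{jerrum92,kucera95}. The group is statistically detectable once $k$ exceeds about $2\log_2 n$, but the known polynomial-time algorithms need $k=\Omega(\sqrt n)$ \citep{aks98}. The conjecture that this is unavoidable underlies the hardness results for sparse PCA and many other detection problems \citep{br13,bb20}. We ask how much memory the problem requires when the signs arrive as a stream.

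Two algorithms come to mind. The first adds up all the signs. The clique shifts the sum by $\binom k2$ and the standard deviation is of order $n$, so $O(\log n)$ bits suffice when $k\ge3\sqrt n$. The second stores all signs among $O((n/k)\log n)$ fixed vertices. These vertices contain $3\log_2n$ members of the clique, which exhaustive search will find. This uses
\[
O\left(\frac{n^2\log^2 n}{k^2}\right)
\]
bits. Just below $k=\sqrt n$ the second algorithm needs more than $n$ bits, whereas just above it the first needs almost none. One might expect better algorithms to bridge the two. The known lower bounds of order $n^2/k^4$ \citep{rwyz21,ghps26} leave room for this, since they tend to a constant as $k$ approaches $\sqrt n$.

We show that in one pass there is no such bridge. Our results are as follows.
\begin{itemize}[leftmargin=*]
\item For $k\le n^{1/2-\varepsilon}$, detection requires $n^{2-o(1)}/k^2$ bits, even if the order of the stream is uniformly random. For $k=n^a$, the optimal memory is thus $n^{2-2a+o(1)}$ when $0<a<1/2$, and $O(\log n)$ when $a>1/2$. Algorithms with $n\cdot\mathrm{polylog}(n)$ bits were previously ruled out up to $k\approx n^{1/4}$. We rule them out up to $k=n^{1/2-\varepsilon}$.
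\item With at most $n^{2-\varepsilon}/k^2$ bits, the distinguishing advantage is $O(k^2/n)$, which is the order achieved by adding up the signs. The probability of naming a clique vertex is $O(k/n)$, which is the order achieved by guessing.
\item The lower bound holds for every sufficiently spread-out distribution of the hidden set. It extends to planted bicliques, to weak correlations of either sign, and to approximating the clique number in random-order streams.
\end{itemize}

\subsection*{Related Work}

Three features distinguish our setting from earlier lower bounds.
\begin{itemize}[leftmargin=*]
\item \emph{The computation on each item is unrestricted.} The $\sqrt n$ threshold is known for particular families of algorithms, including the Metropolis process \citep{jerrum92}, statistical queries for a bipartite variant \citep{fgrvx17}, and sum-of-squares relaxations \citep{bhkkmp19}. Our model allows, among other things, exhaustive search over whatever has been stored.
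\item \emph{The hypotheses are strongly correlated with each other.} The theorem of \citet{ds18} concerns nearly uncorrelated likelihood ratios. The bounds for parity learning and its relatives \citep{raz16,raz17,grt18,ltwy23} rest on near-orthogonality or on extractor properties. Cliques that share vertices are far from orthogonal, and a small memory does learn about them (see Section~\ref{sec:ideas}).
\item \emph{Both the graph and the order are random.} For worst-case graphs in worst-case order, approximating the clique number within a factor $\alpha$ takes $\tilde\Theta(n^2/\alpha^2)$ bits \citep{hssw12,blsvy18}. The hard instances there are constructed for the purpose.
\end{itemize}

The closest results are due to \citet{rwyz21} and \citet{ghps26}. The former prove an $\Omega(n^2/(\ell k^4))$ bound for planted clique with $\ell$ passes over adversarially ordered edges. The latter prove the same bound, up to logarithms, for planted bicliques when vertices arrive together with their adjacency lists. They point out that a gap of about $k^2$ remains for $k<\sqrt n$. We close this gap for one-pass edge streams, for both cliques and bicliques. We do not improve their bounds for several passes or for adjacency-list streams. In a related broadcast model, \citet{cg19} obtain lower bounds for cliques of size up to about $n^{1/4}$.

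The proof borrows several ideas. Discarding hypotheses whose posterior weight has become too large is a device of \citet{raz17} and \citet{grt18}. Bounding a posterior level by level along a stream is in the spirit of \citet{kk19}. Our Lemma~\ref{lem:cores} is a weighted form of the decomposition into spread families used by \citet{alwz21} and \citet{kz24}.

Section~\ref{sec:prelim} defines the model, Section~\ref{sec:main} states the results, and Section~\ref{sec:ideas} explains the argument informally. Appendix~\ref{sec:proofs} contains the complete proofs.

\section{Preliminaries}\label{sec:prelim}

Write $[n]=\{1,\dots,n\}$, $N=\binom n2$ and $y_+=\max(y,0)$. A \emph{pair} is a two-element subset of $[n]$. We use $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|X\|_q=(\E|X|^q)^{1/q}$ for a real random variable $X$.

\subsection{Streams and memory-limited algorithms}

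A stream is a sequence $(e_1,x_1),\dots,(e_N,x_N)$, where $e_1,\dots,e_N$ is a uniformly random ordering of all pairs and $x_t\in\{-1,1\}$. Under the null distribution $Q$, the signs are independent and uniform. For $S\subseteq[n]$, the distribution $P_S$ is the same, except that $x_t=1$ whenever $e_t\subseteq S$. If $\pi$ is a distribution over sets, $P_\pi$ draws $S\sim\pi$ and then a stream from $P_S$.

\begin{definition}
An \emph{$s$-bit algorithm} starts from a fixed state $V_0$ and computes
\[
V_t=F_t(V_{t-1},x_t,e_1,\dots,e_t)\in\{0,1\}^s,
\]
where the functions $F_t$ are arbitrary. Its output is a function of $(V_N,e_1,\dots,e_N)$. A randomized algorithm is a distribution over such algorithms. The \emph{advantage} of an algorithm with binary output is $|P_\pi(\text{output }1)-Q(\text{output }1)|$.
\end{definition}

The algorithm pays neither for its random coins nor for remembering which pairs have arrived. By ignoring the items with $x_t=-1$, it can simulate any algorithm for the usual graph stream, in which only the edges are listed. A lower bound in random order also implies one in worst-case order.

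\subsection{Spread distributions}

\begin{definition}
A distribution $\pi$ over subsets of $[n]$ is \emph{$k$-spread} if $S\sim\pi$ always has at most $k$ elements, and $\Pr[U\subseteq S]\le(k/n)^{|U|}$ for every $U\subseteq[n]$.
\end{definition}

The uniform distribution over $k$-element sets is $k$-spread. It defines the planted clique problem.

\section{Main results}\label{sec:main}

We first state the lower bound for a general spread distribution, and then apply it to cliques and to other planted structures.

\subsection{A General Theorem}

\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1/2)$ there is an $n_0$ such that the following holds for all $n\ge n_0$. Let $2\le k\le n^{1/2-\varepsilon}$, let $\pi$ be $k$-spread, and let
\[
s\le\frac{n^{2-\varepsilon}}{k^2}.
\]
\begin{enumerate}
\item Every randomized $s$-bit algorithm has advantage at most $25k^2/n$.
\item If a randomized $s$-bit algorithm outputs a vertex, then under $P_\pi$ this vertex lies in $S$ with probability at most $10k/n$.
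\end{enumerate}
\end{theorem}

The proof occupies Appendices~\ref{sec:tools}--\ref{sec:finish}. Its main step is Lemma~\ref{lem:potential}.

\subsection{Planted Cliques}

Let $s^*(n,k)$ be the least $s$ for which some $s$-bit algorithm has advantage at least $1/3$ on the planted clique problem.

\begin{theorem}\label{thm:clique}
Fix $\varepsilon>0$. As $n\to\infty$, uniformly over $7\log_2n\le k\le n^{1/2-\varepsilon}$,
\[
\frac{n^{2-o(1)}}{k^2}\ \le\ s^*(n,k)\ \le\ O\left(\frac{n^2\log^2n}{k^2}\right).
\]
For $k\ge3\sqrt n$ we have $s^*(n,k)=O(\log n)$.
\end{theorem}

For example, at $k=n^{0.49}$ the earlier lower bounds are of order $n^{0.04}$, and the true value is $n^{1.02+o(1)}$. The two upper bounds work in any order, so the theorem also holds for worst-case order.

\begin{remark}[Scope]
Our lower bounds concern one pass and allow unlimited running time. They do not bear on polynomial-time algorithms that can store the graph. The proof uses the facts that each sign is read once and that the next pair is unpredictable. We do not know whether $n^{2-o(1)}/k^2$ bits are also needed with several passes, or when whole adjacency lists arrive at once.
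\end{remark}

\subsection{Other Planted Structures}

\begin{theorem}\label{thm:other}
Fix $\varepsilon>0$ and let $2\le k\le n^{1/2-\varepsilon}$. Each of the following tasks requires $n^{2-o(1)}/k^2$ bits in one pass over a randomly ordered stream.
\begin{enumerate}
\item Detecting, with advantage $1/3$, a uniformly placed $k\times k$ all-ones submatrix in a random $n\times n$ sign matrix.
\item Detecting, with advantage $1/3$, a uniformly placed group $S$ of size $k$, when the sign of each pair $\{i,j\}\subseteq S$ has mean $\rho\sigma_i\sigma_j$. Here $\rho\in(0,1]$ is arbitrary, $\sigma\in\{-1,1\}^n$ is fixed or uniformly random, and the signs are independent given $(S,\sigma)$.
\item Approximating the clique number of an arbitrary graph within a factor $k$, with success probability $3/4$.
\end{enumerate}
\end{theorem}

The last item matches the worst-case-order complexity. For approximation factors in this range, random order therefore saves at most a factor $n^{o(1)}$. Theorems~\ref{thm:clique} and~\ref{thm:other} are proved in Appendix~\ref{sec:apps}.

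\section{Proof Ideas}\label{sec:ideas}

The approach of \citet{ds18} shows that for most hypotheses, the law of the transcript is close to its law under the null. Here that statement is false. An algorithm with $O(n\log n)$ bits can store the signed degree of every vertex. Under $P_S$, the sum of these degrees over $S$ has mean $k(k-1)$ and variance $O(kn)$. So for $k\gg n^{1/3}$ the memory distinguishes \emph{every} $P_S$ from $Q$, and only the mixture can be indistinguishable. We must allow the algorithm to learn about $S$, and show that what it learns remains diffuse.

Let $p=k/n$, and let $f_t(U)$ be the posterior weight of the event $U\subseteq S$ given the memory at time $t$, normalized by the null probability of that memory state. Thus $f_t(\emptyset)$ is the likelihood ratio we want to bound. Reading an item adds $x_tf_{t-1}(U\cup e_t)$ to $f_{t-1}(U)$, and updating the memory takes a conditional expectation. If $f_t(e)=O(p^2)$ for all pairs $e$, then the increments of $f_t(\emptyset)$ have total variance $O(n^2p^4)=O(k^4/n^2)$, as desired. But the bound for pairs requires bounds for triples and quadruples, and so on up to size $k$. We treat all sizes together through potentials
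\[
Z_{t,u}=\sum_{|U|=u}\omega_t(U)f_t(U)^2,\qquad\omega_0(U)=u!\,n^{2\varepsilon u}.
\]
The weights decrease over time. We can afford to lose a constant factor each time a $1/u$ fraction of the stream passes, and hence to absorb the variance contributed by $O(u)$ pairs per set $U$. The difficulty is that $U$ contains $\binom u2$ pairs. The proof deals with them in four steps.
\begin{itemize}[leftmargin=*]
\item After discarding a negligible set of hypotheses, the measure $\omega_t(U)f_t(U)^2$ is nearly spread. Almost every $U$ has a \emph{core} of constant size, outside of which vertices behave as if they had probability at most $\kappa\approx p$. Only $O(u)$ pairs of $U$ meet the core.
\item Consider the covariance operator of the increment produced by the other pairs. By spreadness, its large eigenvalues sum to $O(\kappa u^2)$ times the potential. This is within our budget of $O(u)$ for all $u\le k$, because $k$ is below $\sqrt n$.
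\item Most of the variance lies in the remaining directions, but each of them carries only about $\kappa^2$ of it. A memory of $s$ bits retains about $s\kappa^2$ in total. This is the only use of the memory bound, and it produces the threshold $n^2/k^2$.
\item Late in the stream, the next pair is less uncertain, and the preceding estimates would cost a factor $\log n$ too much. We compensate with weights that depend on the pairs still to come.
\end{itemize}
Once the potentials are bounded, sets of a large constant size have negligible total squared weight. A downward induction then gives $f_t(U)=O(p^{|U|})$ for small $U$. This shows that the discarded hypotheses were indeed negligible, and completes the proof.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof Preliminaries}\label{sec:tools}

Besides the inequalities of Azuma and Pinsker, we use three known martingale inequalities. All probability spaces below are finite.

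\begin{proposition}\label{prop:mart}
Fix a filtration, and let $\E_{t-1}$ denote conditional expectation at time $t-1$.
\begin{enumerate}
\item \citep{b88} If $y_t$ are martingale differences in a Euclidean space and $q\ge2$, then
$\big\|\,\|\sum_ty_t\|\,\big\|_q\le q\,\big\|\sum_t\|y_t\|^2\big\|_{q/2}^{1/2}$.
\item \citep{b73} For each $q\ge2$ there is $C_q\ge1$ such that all nonnegative adapted sequences satisfy
\[
\Big\|\sum_tX_t\Big\|_q\le C_q\Big(\Big\|\sum_t\E_{t-1}X_t\Big\|_q+\Big(\sum_t\E X_t^q\Big)^{1/q}\Big).
\]
\item \citep{tropp11} Adapted symmetric $m\times m$ matrices satisfy
$\E\operatorname{tr}\exp\big(\sum_tX_t-\sum_t\log\E_{t-1}e^{X_t}\big)\le m$.
\end{enumerate}
\end{proposition}

Our vectors have exponentially many coordinates, so we need a form of the third inequality that does not involve the dimension.

\begin{lemma}\label{lem:chernoff}
Let $z_1,\dots,z_T$, with $T\le N$, be adapted vectors of norm at most $1$. Suppose that, given the past, $z_t$ takes at most $N$ values and $\|\E_{t-1}z_tz_t^\top\|\le c_t$, where the $c_t$ are deterministic. Then
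\[
\E\exp\Big(\Big\|\sum_tz_tz_t^\top\Big\|\Big)\le N^2\exp\Big(2\sum_tc_t\Big).
\]
\end{lemma}

\begin{proof}
Maintain an ordered orthonormal family. Before step $t$, extend it by Gram--Schmidt so that it spans all possible values of $z_t$. It never has more than $N^2$ members. Passing to coordinates in this family preserves inner products and the hypotheses, so we may assume $z_t\in\mathbb R^{N^2}$. For $X_t=z_tz_t^\top$ we have $e^{X_t}\preceq I+2X_t$, and hence $\log\E_{t-1}e^{X_t}\preceq2c_tI$. Now apply Proposition~\ref{prop:mart}(3).
\end{proof}

The next lemma is the dyadic argument of Rademacher and Menshov.

\begin{lemma}\label{lem:mult}
Let $z_1,\dots,z_T$ be vectors and $c_1,\dots,c_T$ real numbers. Let $\Lambda_t$ be diagonal matrices with $0\preceq\Lambda_1\preceq\dots\preceq\Lambda_T\preceq I$. With $J=\lceil\log_2T\rceil+1$,
\[
\Big\|\sum_tc_t\Lambda_tz_t\Big\|^2\le J^2\,\Big\|\sum_tz_tz_t^\top\Big\|\,\sum_tc_t^2.
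\]
\end{lemma}

\begin{proof}
By summation by parts, coordinate $i$ of $\sum_tc_t\Lambda_tz_t$ has absolute value at most $\max_{t_0}|\sum_{t\ge t_0}c_tz_t(i)|$. Form dyadic intervals at $J$ scales, counting backwards from $T$. Each suffix is a disjoint union of at most $J$ of them, so the square of this coordinate is at most $J\sum_{\mathcal I}(\sum_{t\in\mathcal I}c_tz_t(i))^2$, where $\mathcal I$ ranges over all dyadic intervals. Sum over $i$ and use $\|\sum_{t\in\mathcal I}c_tz_t\|^2\le\|\sum_tz_tz_t^\top\|\sum_{t\in\mathcal I}c_t^2$. Each $t$ lies in $J$ intervals.
\end{proof}

\begin{lemma}[Cores]\label{lem:cores}
Let $0<p\le\kappa$, and let $\nu$ be a measure on subsets of $[n]$ with total mass $Z$. Suppose that $\nu\{U:U\supseteq H\}\le Bp^{|H|}$ whenever $|H|\le L+4$. Then there is a family $\mathcal R$ with $\nu(\mathcal R)\le B(p/\kappa)^L$, and for each $U\notin\mathcal R$ a core $H(U)\subseteq U$ with $|H(U)|\le L$, such that
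\[
\nu\{U\notin\mathcal R:\ W\subseteq U\setminus H(U)\}\le\kappa^{|W|}Z\qquad\text{whenever }|W|\le4.
\]
\end{lemma}

\begin{proof}
Start with $\mathcal R$ equal to the family of all sets. While $\nu(\mathcal R)>0$, choose $H$ maximizing $\kappa^{-|H|}\nu\{U\in\mathcal R:U\supseteq H\}$ over $|H|\le L+4$.

If $|H|>L$, stop. Comparison with the empty set gives $\nu(\mathcal R)\le B(p/\kappa)^{|H|}\le B(p/\kappa)^L$.

Otherwise, remove the group $\{U\in\mathcal R:U\supseteq H\}$ from $\mathcal R$ and give its members the core $H$. The group has positive mass, so the process terminates. If $W$ is disjoint from $H$ and $|W|\le4$, comparison with $H\cup W$ shows that the sets containing $W$ carry at most a $\kappa^{|W|}$ fraction of the mass of the group. Summing over the groups proves the claim.
\end{proof}

\subsection{Parameters and Weights}

We now begin the proof of Theorem~\ref{thm:main}. By fixing the coins, we may assume that the algorithm is deterministic. We may also assume $s\ge1$. \emph{All probabilities and expectations are under $Q$ unless stated otherwise.} Define, in this order,
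\[
\delta=\frac\varepsilon4,\qquad L=\Big\lceil\frac9\delta\Big\rceil,\qquad r=10L\,(1008L^2C_L)^L,\qquad\gamma=\frac\varepsilon{6r},\qquad b=\Big\lceil\frac8{\gamma^2}\Big\rceil.
\]
These numbers, and all implied constants, depend only on $\varepsilon$. We assume throughout that $n$ is sufficiently large in terms of $\varepsilon$. Put $p=k/n$ and $\kappa=pn^\delta$. Then
\begin{equation}\label{eq:params}
kp\le n^{-2\varepsilon},\qquad k\kappa\le n^{-\varepsilon},\qquad s\kappa^2\le n^{-2\delta}.
\end{equation}

Let $R_t=\{e_{t+1},\dots,e_N\}$ be the set of pairs still to come, and let $h_t=1/(N-t+1)$. Given the past, $e_t$ equals each member of $R_{t-1}$ with probability $h_t$. We divide the stream at time $A=N-\lfloor n^{-\gamma}N\rfloor$, and note that
\begin{equation}\label{eq:harmonic}
\sum_{t\le A}h_t\le\gamma\ln n+1,\qquad\sum_{t\le N}h_t\le2\ln n+1.
\end{equation}
For $i\in[n]$, let $\deg_t(i,U)$ be the number of $j\in U$ with $\{i,j\}\in R_t$. Call $R_A$ \emph{typical} if, for every $U\subseteq[n]$, fewer than $b$ vertices $i\in[n]$ satisfy $\deg_A(i,U)\ge\gamma|U|+b$.

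\begin{lemma}\label{lem:typical}
$R_A$ is typical with probability at least $1-1/n$.
\end{lemma}

\begin{proof}
Any fixed $m$ pairs all lie in $R_A$ with probability at most $n^{-\gamma m}$. Fix $U$ of size $u\ge1$ and a set of $b$ vertices. At most $bu$ pairs join these vertices to $U$. If each of the vertices has degree at least $\gamma u+b$ into $U$, then at least $b(\gamma u+b)/2$ of these pairs lie in $R_A$. This has probability at most $2^{bu}n^{-\gamma b(\gamma u+b)/2}\le2^{bu}n^{-4u-4b}$. There are at most $n^{u+b}$ choices of the two sets, and $\sum_{u\ge1}2^{bu}n^{-3u-3b}\le1/n$.
\end{proof}

Let $d_t(u)=u+b$ for $t\le A$, and $d_t(u)=\gamma u+b$ for $t>A$. Define
\[
\Psi_t(U)=\sum_{i\in[n]}\big(\deg_t(i,U)-\gamma|U|-b\big)_+,\qquad
\Delta_t(U)=\begin{cases}0&t\le A,\\ \Psi_A(U)-\Psi_t(U)&t>A.\end{cases}
\]
Thus $\Delta_t(U)$ is nondecreasing in $t$. It measures how much excess degree has been used up since time $A$. For $|U|=u$, the weight of $U$ is
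\[
\omega_t(U)=u!\,n^{2\varepsilon u}\,\exp\Big(-r\sum_{j\le t}d_j(u)h_j\Big)\,\gamma^{\Delta_t(U)}.
\]
It is a function of $e_1,\dots,e_t$ and is nonincreasing in $t$.

\begin{lemma}\label{lem:weights}
Suppose that $t\le A$ or that $R_A$ is typical. Then for all $U$ and $j\notin U$,
\[
\omega_t(U\cup\{j\})\ge(|U|+1)\,n^\varepsilon\,\omega_t(U)\qquad\text{and}\qquad\omega_t(U)\ge n^{\varepsilon|U|-3rb}.
\]
\end{lemma}

\begin{proof}
For $t>A$, write $\Delta_t(U)$ as a sum of nonnegative terms indexed by $i\in[n]$. Adding $j$ to $U$ changes each term by at most $2$. By typicality, fewer than $b$ terms of $\Delta_t(U\cup\{j\})$ are nonzero. Hence $\Delta_t(U\cup\{j\})\le\Delta_t(U)+2b$, which also holds trivially for $t\le A$. By \eqref{eq:harmonic},
\[
\frac{\omega_t(U\cup\{j\})}{\omega_t(U)}\ge(|U|+1)\,n^{2\varepsilon}\,e^{-r(3\gamma\ln n+2)}\,\gamma^{2b}\ge(|U|+1)\,n^\varepsilon,
\]
since $3r\gamma=\varepsilon/2$. The second claim follows from the first and from $\omega_t(\emptyset)\ge e^{-rb(2\ln n+1)}\ge n^{-3rb}$.
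\end{proof}

\subsection{The Truncated Posterior}

Let $\F_t=\sigma(e_1,x_1,\dots,e_t,x_t)$ be the history, and let $\G_t=\sigma(e_1,\dots,e_t,V_t)\subseteq\F_t$ be what the algorithm knows. Given $\G_t$, the rest of the stream is independent of $\F_t$, and later states depend on $\F_t$ only through $\G_t$. Therefore
\begin{equation}\label{eq:markov}
\E\big[\E[X\mid\G_t]\,\big|\,\G_T\big]=\E[X\mid\G_T]\qquad\text{if $X$ is $\F_t$-measurable and $T\ge t$.}
\end{equation}
The likelihood ratio of $P_S$ to $Q$ on $\G_t$ is $\ell_t(S)=\E[\prod_{j\le t}(1+x_j\ind\{e_j\subseteq S\})\mid\G_t]$. By the same conditional independence,
\[
\ell_t(S)=\E\big[\ell_{t-1}(S)(1+x_t\ind\{e_t\subseteq S\})\,\big|\,\G_t\big].
\]

We run this recursion while discarding some hypotheses. Let $\mu_0=\tilde\mu_0=\pi$, and for $t\ge1$ let
\[
\tilde\mu_t(S)=\E\big[\mu_{t-1}(S)(1+x_t\ind\{e_t\subseteq S\})\,\big|\,\G_t\big],\qquad\tilde f_t(U)=\sum_{S\supseteq U}\tilde\mu_t(S).
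\]
Put $K_u=2^{u^2+1}$. We set $\mu_t(S)=0$ in each of the following cases, and $\mu_t(S)=\tilde\mu_t(S)$ otherwise:
\begin{enumerate}[label=(\alph*)]
\item $\sum_{U\subseteq S}\omega_t(U)\tilde f_t(U)>n^5$;
\item $\tilde f_t(H)>2K_{|H|}p^{|H|}$ for some $H\subseteq S$ with $|H|\le L+4$;
\item $t=A$ and $R_A$ is not typical.
\end{enumerate}
Let $f_t(U)=\sum_{S\supseteq U}\mu_t(S)$ and $\tilde f_0=f_0$. All these quantities are $\G_t$-measurable, and by induction
\begin{equation}\label{eq:dominate}
0\le\mu_t(S)\le\tilde\mu_t(S)\le\pi(S)\ell_t(S).
\end{equation}
Because of (c), Lemma~\ref{lem:weights} applies whenever $\tilde\mu_t\ne0$. Conditions (a) and (b) fail at $t=0$ for every $S$ in the support of $\pi$, since $f_0(U)\le p^{|U|}$ and
\begin{equation}\label{eq:initial}
\sum_{U\subseteq S,\ |U|=u}\omega_0(U)f_0(U)\le(n^{2\varepsilon}kp)^u\le1.
\end{equation}

The construction has two consequences that we will use. First,
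\begin{equation}\label{eq:step}
f_t(U)\le\tilde f_t(U)=\E\big[f_{t-1}(U)+x_tf_{t-1}(U\cup e_t)\,\big|\,\G_t\big],
\end{equation}
and iterating with \eqref{eq:markov} gives
\begin{equation}\label{eq:duhamel}
0\le\tilde f_T(U)\le f_0(U)+\E\Big[\sum_{t\le T}x_tf_{t-1}(U\cup e_t)\,\Big|\,\G_T\Big].
\end{equation}
Second, for every $t\ge0$ and $|H|\le L+4$,
\begin{equation}\label{eq:spread}
\sum_{U\supseteq H}\omega_t(U)f_t(U)^2=\sum_{S\supseteq H}\mu_t(S)\sum_{H\subseteq U\subseteq S}\omega_t(U)f_t(U)\le n^5f_t(H)\le n^6p^{|H|}.
\end{equation}
The first inequality in \eqref{eq:spread} uses (a). The second uses (b): if $f_t(H)>0$, then some retained set contains $H$, so $f_t(H)\le2K_{|H|}p^{|H|}$.

\subsection{Bounding the Potentials}

Define
\[
Z_{t,u}=\sum_{|U|=u}\omega_t(U)f_t(U)^2\ \le\ \tilde Z_{t,u}=\sum_{|U|=u}\omega_t(U)\tilde f_t(U)^2.
\]

\begin{lemma}\label{lem:potential}
$\|\tilde Z_{T,u}\|_L\le9$ for all $0\le T\le N$ and $u\ge0$.
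\end{lemma}

\begin{proof}
The potentials vanish for $u>k$. Averaging \eqref{eq:initial} over $S\sim\pi$ gives $\tilde Z_{0,u}\le1$. Fix $T\ge1$ and $u\le k$, and assume the claim for all earlier times and all sizes. Write $d_t=d_t(u)$, and let $\E_{t-1}$ denote conditioning on $\F_{t-1}$. For $1\le t\le T$, put
\[
Y_t=1+Z_{t-1,u}+Z_{t-1,u+1}+Z_{t-1,u+2}.
\]
Then $\|Y_t\|_L\le28$ by induction, and $Y_t\le4n^6$ by \eqref{eq:spread} with $H=\emptyset$.

All vectors below are indexed by the sets $U$ of size $u$. Define numbers $\eta_t$ and diagonal matrices $\Lambda_t$ by
\[
\eta_t=\exp\Big(-r\sum_{j=t}^Td_jh_j\Big),\qquad\Lambda_t(U)=\gamma^{(\Delta_T(U)-\Delta_{t-1}(U))/2}.
\]
Then $\omega_T(U)=\eta_t\Lambda_t(U)^2\omega_{t-1}(U)$. The $\Lambda_t$ are functions of $e_1,\dots,e_T$ and satisfy the hypothesis of Lemma~\ref{lem:mult}. Since $\eta_{t+1}-\eta_t\ge r\eta_td_th_t$ and $\eta_{T+1}=1$,
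\begin{equation}\label{eq:discount}
\sum_{t\le T}\eta_td_th_t\le\frac1r.
\end{equation}
For a pair $e$, let $a_{t,e}(U)=\omega_{t-1}(U)^{1/2}f_{t-1}(U\cup e)$. This vector is $\F_{t-1}$-measurable. Multiply \eqref{eq:duhamel} by the $\G_T$-measurable factor $\omega_T(U)^{1/2}\le\omega_0(U)^{1/2}$ and take norms:
\begin{equation}\label{eq:start}
\tilde Z_{T,u}^{1/2}\le1+\Big\|\E\Big[\sum_{t\le T}x_t\sqrt{\eta_t}\,\Lambda_ta_{t,e_t}\,\Big|\,\G_T\Big]\Big\|.
\end{equation}

\paragraph{Step 1: splitting the increments.}
Fix $t$ and condition on $\F_{t-1}$. Write $\nu(W)=\omega_{t-1}(W)f_{t-1}(W)^2$ and $Z=Z_{t-1,u}$. By \eqref{eq:spread}, Lemma~\ref{lem:cores} applies with $B=n^6$ to the restriction of $\nu$ to sets of size $u$. It gives cores $H(U)$ and a family $\mathcal R$ with $\nu(\mathcal R)\le n^{6-\delta L}\le n^{-3}$. Split
\[
a_{t,e}=a^{\rm out}_{t,e}+a^{\rm rest}_{t,e}+a^{\rm core}_{t,e}+a^{\rm free}_{t,e}
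\]
by restricting to the following four disjoint families of coordinates:
\[
\begin{array}{ll}
\text{out:}\ \ e\not\subseteq U;&\text{core:}\ \ e\subseteq U,\ U\notin\mathcal R,\ e\cap H(U)\ne\emptyset;\\[2pt]
\text{rest:}\ \ e\subseteq U,\ U\in\mathcal R;\qquad&\text{free:}\ \ U\notin\mathcal R,\ e\subseteq U\setminus H(U).
\end{array}
\]
When $e\subseteq U$ we have $a_{t,e}(U)^2=\nu(U)$.

\emph{The out part.} A set $W\supseteq e$ of size $u+1$ equals $U\cup e$ for two sets $U$, and one of size $u+2$ does so for one. By Lemma~\ref{lem:weights},
\[
\|a^{\rm out}_{t,e}\|^2\le\frac{2n^{-\varepsilon}}{u+1}\sum_{\substack{W\supseteq e\\|W|=u+1}}\nu(W)+\frac{n^{-2\varepsilon}}{(u+1)(u+2)}\sum_{\substack{W\supseteq e\\|W|=u+2}}\nu(W)\le Y_t.
\]
Sum over $e$, and use $d_t\ge\gamma u+1$:
\begin{equation}\label{eq:out}
\sum_e\|a^{\rm out}_{t,e}\|^2\le un^{-\varepsilon}Z_{t-1,u+1}+Z_{t-1,u+2}\le d_tY_t.
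\end{equation}

\emph{The rest part.} Here
\begin{equation}\label{eq:rest}
\sum_e\|a^{\rm rest}_{t,e}\|^2\le N\nu(\mathcal R)\le1.
\end{equation}

\emph{The core part.} For $e\in R_{t-1}$, let $c_t(U,e)\le1$ be the value that $\gamma^{\Delta_t(U)-\Delta_{t-1}(U)}$ takes if $e_t=e$. Note that $\Lambda_t(U)^2\le c_t(U,e_t)$. We claim that for every $i\in U$,
\[
\sum_{e\in R_{t-1}:\ i\in e\subseteq U}c_t(U,e)\le2d_t.
\]
This is clear if $\deg_{t-1}(i,U)<d_t+1$, which is always the case for $t\le A$. Otherwise $t>A$, and the arrival of any of these pairs lowers $\Psi(U)$ by at least one. Each term is then at most $\gamma$, so the sum is at most $\gamma u\le d_t$. Since a core has at most $L$ vertices,
\begin{equation}\label{eq:core}
\sum_{e\in R_{t-1}}\sum_Uc_t(U,e)\,a^{\rm core}_{t,e}(U)^2\le2Ld_tZ.
\end{equation}

\emph{The free part.} Let $\Pi_t$ be the orthogonal projection onto the span of the eigenvectors of $\sum_ea^{\rm free}_{t,e}(a^{\rm free}_{t,e})^\top$ whose eigenvalues exceed $u\kappa^2Z$. We claim that
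\begin{equation}\label{eq:top}
\|a^{\rm free}_{t,e}\|^2\le\kappa^2Z,\qquad\sum_e\|\Pi_ta^{\rm free}_{t,e}\|^2\le d_tZ.
\end{equation}
We may assume $u\ge2$ and $Z>0$, as the vectors vanish otherwise. By Lemma~\ref{lem:cores}, their Gram matrix satisfies
\[
0\le\Gamma(e,e')=\nu\{U\notin\mathcal R:\ |U|=u,\ e\cup e'\subseteq U\setminus H(U)\}\le\kappa^{|e\cup e'|}Z.
\]
Taking $e=e'$ gives the first inequality in \eqref{eq:top}. For $j\in\{3,4\}$, a set of size $u$ contains at most $u^j$ ordered pairs $(e,e')$ with $|e\cup e'|=j$. The corresponding entries of $\Gamma$ therefore sum to at most $u^jZ$. Hence the off-diagonal part $\Gamma'$ of $\Gamma$ has squared Frobenius norm
\[
\|\Gamma'\|_F^2\le(\kappa^3u^3+\kappa^4u^4)Z^2\le2\kappa^3u^3Z^2.
\]
The diagonal of $\Gamma$ is at most $\kappa^2Z$. By Weyl's inequality, an eigenvalue $\lambda_i(\Gamma)>u\kappa^2Z\ge2\kappa^2Z$ satisfies $\lambda_i(\Gamma)\le2\lambda_i(\Gamma')$. The operator defining $\Pi_t$ has the same nonzero eigenvalues as $\Gamma$, so
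\[
\sum_e\|\Pi_ta^{\rm free}_{t,e}\|^2=\sum_{i:\ \lambda_i(\Gamma)>u\kappa^2Z}\lambda_i(\Gamma)\le\frac{4\|\Gamma'\|_F^2}{u\kappa^2Z}\le8\kappa u^2Z.
\]
By \eqref{eq:params}, $8\kappa u\le\gamma$, which proves \eqref{eq:top}.

We now write $\sqrt{\eta_t}\Lambda_ta_{t,e_t}=w_t+\kappa\sqrt{Y_t}\,\Lambda_tz_t$, where
\[
w_t=\sqrt{\eta_t}\,\Lambda_t\big(a^{\rm out}_{t,e_t}+a^{\rm rest}_{t,e_t}+a^{\rm core}_{t,e_t}+\Pi_ta^{\rm free}_{t,e_t}\big),\qquad
z_t=\frac{\sqrt{\eta_t}}{\kappa\sqrt{Y_t}}\,(I-\Pi_t)a^{\rm free}_{t,e_t}.
\]

\paragraph{Step 2: the terms $w_t$ have small total variance.}
For $e\in R_{t-1}$, define the $\F_{t-1}$-measurable number
\[
\xi_t(e)=2\Big(\|a^{\rm out}_{t,e}\|^2+\|a^{\rm rest}_{t,e}\|^2+\sum_Uc_t(U,e)\,a^{\rm core}_{t,e}(U)^2+\|\Pi_ta^{\rm free}_{t,e}\|^2\Big).
\]
The first three vectors have disjoint supports, so $\|w_t\|^2\le X_t:=\eta_t\xi_t(e_t)$. Each of the four terms is at most $Y_t$. Together with \eqref{eq:out}--\eqref{eq:top}, this gives
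\[
X_t\le8Y_t,\qquad\E_{t-1}X_t=\eta_th_t\sum_{e\in R_{t-1}}\xi_t(e)\le10L\,\eta_td_th_t\,Y_t.
\]
By \eqref{eq:discount} and $\|Y_t\|_L\le28$,
\[
\Big\|\sum_t\E_{t-1}X_t\Big\|_L\le28\cdot\frac{10L}r,\qquad
\sum_t\E X_t^L\le\sum_t\E\big[(8Y_t)^{L-1}\E_{t-1}X_t\big]\le224^L\cdot\frac{10L}r.
\]
Proposition~\ref{prop:mart}(2) and the choice of $r$ now give
\[
\Big\|\sum_tX_t\Big\|_L\le252\,C_L\Big(\frac{10L}r\Big)^{1/L}=\frac1{4L^2}.
\]
The vector $w_t$ is a function of $e_1,\dots,e_T$ and $x_1,\dots,x_{t-1}$. Hence the $x_tw_t$ are martingale differences for the filtration that reveals $e_1,\dots,e_T$ at the start and then one sign at a time. By Proposition~\ref{prop:mart}(1) and Jensen's inequality,
\begin{equation}\label{eq:strong}
\Big\|\ \Big\|\E\Big[\sum_tx_tw_t\,\Big|\,\G_T\Big]\Big\|\ \Big\|_{2L}\le1.
\end{equation}

\paragraph{Step 3: the memory retains little of the terms $z_t$.}
We have $\|z_t\|\le1$ by \eqref{eq:top}. Given $\F_{t-1}$, the vector $z_t$ is determined by $e_t$. By the definition of $\Pi_t$,
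\[
\|\E_{t-1}z_tz_t^\top\|\le\eta_th_tu\le\eta_th_td_t/\gamma.
\]
Let $M=\|\sum_tz_tz_t^\top\|$. Lemma~\ref{lem:chernoff} and \eqref{eq:discount} give $\E e^M=O(N^2)$. Hence $\|M\|_q=O(\log n)$ for $q=2L(L+1)$.

Let $\iota=-\ln Q(V_T=v\mid e_1,\dots,e_T)$, evaluated at $v=V_T$. There are at most $2^s$ states, so $\Pr[\iota>s\ln2+y]\le e^{-y}$ and $\|\iota\|_q=O(s)$. Given $\G_T$, the signs $x_1,\dots,x_T$ are uniform on a subset of the cube of density $e^{-\iota}$. Their relative entropy with respect to independent uniform signs is therefore $\iota$. Put $\beta_t=\E[x_t\mid\G_T,x_1,\dots,x_{t-1}]$. The chain rule and Pinsker's inequality give
\begin{equation}\label{eq:drift}
\E\Big[\sum_t\beta_t^2\,\Big|\,\G_T\Big]\le2\iota.
\end{equation}
The vector $\sqrt{Y_t}\Lambda_tz_t$ is a function of $e_1,\dots,e_T$ and $x_1,\dots,x_{t-1}$. Consequently
\[
m:=\E\Big[\sum_tx_t\,\kappa\sqrt{Y_t}\,\Lambda_tz_t\,\Big|\,\G_T\Big]=\E\Big[\sum_t\beta_t\,\kappa\sqrt{Y_t}\,\Lambda_tz_t\,\Big|\,\G_T\Big].
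\]
Let $Y^*=\max_{t\le T}Y_t$. Apply Lemma~\ref{lem:mult} inside the last expectation, and then use Cauchy--Schwarz and \eqref{eq:drift}:
\[
\|m\|^2\le O(\kappa^2\log^2n)\cdot\iota\cdot\E[MY^*\mid\G_T].
\]
Moreover $\E(Y^*)^{L+1}\le\sum_t4n^6\,\E Y_t^L\le28^{L+1}n^8$, so $\|Y^*\|_{L+1}\le28n^\delta$. Since $1/L=2/q+1/(L+1)$, the inequalities of H\"older and Jensen, together with \eqref{eq:params}, yield
\begin{equation}\label{eq:weak}
\big\|\,\|m\|^2\,\big\|_L\le O(\kappa^2\log^2n)\,\|\iota\|_q\,\|M\|_q\,\|Y^*\|_{L+1}=O(s\kappa^2n^\delta\log^3n)=O(n^{-\delta}\log^3n)\le1.
\end{equation}
The implied constants do not depend on $T$ or $u$. Combining \eqref{eq:start}, \eqref{eq:strong} and \eqref{eq:weak} gives $\|\tilde Z_{T,u}^{1/2}\|_{2L}\le3$, which completes the induction.
\end{proof}

\subsection{Marginals of Small Sets}

Define the excess of a set, and its total second moment, by
\[
g_t(U)=\big(\tilde f_t(U)-K_{|U|}p^{|U|}\big)_+,\qquad G_u=\max_{0\le t\le N}\E\sum_{|U|=u}g_t(U)^2.
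\]

\begin{lemma}\label{lem:small}
$G_u\le n^{-L-19}$ for all $u\le L+4$. Moreover, $\E(f_N(\emptyset)-1)_+\le23k^2/n$.
\end{lemma}

\begin{proof}
Let $D=\lceil(3rb+L+20)/\varepsilon\rceil$. By Lemmas~\ref{lem:weights} and~\ref{lem:potential},
\[
G_{D+1},\ G_{D+2}\le9n^{3rb-\varepsilon D}\le9n^{-L-20}.
\]
Fix $T$ and a set $U$ of size $u\le D$. Let $\theta_t=2^{-|\{j\le t:\ e_j\subseteq U\}|}$, which is $\G_t$-measurable and lies in $[2^{-u^2},1]$. If $e_t\subseteq U$, the expression inside the expectation in \eqref{eq:step} is at most $2f_{t-1}(U)$. Thus
\[
\theta_t\tilde f_t(U)\le\E\big[\theta_{t-1}f_{t-1}(U)+\ind\{e_t\not\subseteq U\}\,\theta_{t-1}x_tf_{t-1}(U\cup e_t)\,\big|\,\G_t\big].
\]
For $W=U\cup e_t$, split $f_{t-1}(W)$ into $\min\{f_{t-1}(W),K_{|W|}p^{|W|}\}$ and a remainder lying in $[0,g_{t-1}(W)]$. Iterating with \eqref{eq:markov}, we obtain
\begin{equation}\label{eq:small}
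2^{-u^2}\tilde f_T(U)\le p^u+\E[M'_U+M''_U\mid\G_T],
\end{equation}
where $M'_U$ and $M''_U$ are the sums over $t\le T$ of the terms coming from these two parts. Given the order of the pairs, both are sums of martingale differences.

At most $un$ pairs have exactly one endpoint in $U$. The increments of $M'_U$ are therefore bounded by numbers, determined by the order, whose squares sum to at most
\begin{equation}\label{eq:azuma}
K_{u+2}^2\,p^{2u}\,(unp^2+Np^4)=O(p^{2u}n^{-2\varepsilon}).
\end{equation}
Azuma's inequality gives $\E(M'_U-p^u)_+^2\le e^{-n^\varepsilon}$.

For $M''_U$, note that a set $W$ can be written as $U\cup e$, with $|U|=u$ and $e\not\subseteq U$, in at most $(u+2)^2$ ways. By \eqref{eq:harmonic},
\begin{equation}\label{eq:remainder}
\sum_{|U|=u}\E(M''_U)^2\le\sum_{t\le T}h_t\,\E\sum_{|U|=u}\ \sum_{e\not\subseteq U}g_{t-1}(U\cup e)^2=O(\log n)\,(G_{u+1}+G_{u+2}).
\end{equation}
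Since $K_u=2\cdot2^{u^2}$, inequality \eqref{eq:small} implies
\[
g_T(U)\le2^{u^2}\,\E\big[(M'_U-p^u)_++|M''_U|\,\big|\,\G_T\big].
\]
Squaring and summing over $U$ gives
\[
G_u\le O(\log n)\,(G_{u+1}+G_{u+2})+O(n^ue^{-n^\varepsilon}).
\]
By downward induction, $G_u=O(n^{-L-20}\log^{D+1}n)\le n^{-L-19}$ for all $u\le D$. This proves the first claim.

For the second, take $U=\emptyset$ and $T=N$ in \eqref{eq:small}. By \eqref{eq:azuma} and \eqref{eq:remainder},
\[
\E(f_N(\emptyset)-1)_+\le\|M'_\emptyset\|_2+\|M''_\emptyset\|_2\le32p^2\sqrt N+n^{-5}\le23k^2/n.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:finish}

By \eqref{eq:step}, $\E\tilde f_t(\emptyset)=\E f_{t-1}(\emptyset)$. Hence $1-\E f_N(\emptyset)$ is the expected total mass discarded by rules (a)--(c). We bound the three contributions.

By Markov's inequality, the mass discarded by (a) at time $t$ is at most
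\[
n^{-5}\sum_S\tilde\mu_t(S)\sum_{U\subseteq S}\omega_t(U)\tilde f_t(U)=n^{-5}\sum_{u\le k}\tilde Z_{t,u}.
\]
By Lemma~\ref{lem:potential}, the expected total is at most $9N(k+1)n^{-5}\le1/n$.

If a set $H$ triggers (b), then $g_t(H)\ge2p^{|H|}$ and $\tilde f_t(H)\le2g_t(H)$. So the mass of the sets containing $H$ is $\tilde f_t(H)\le n^{L+4}g_t(H)^2$. By Lemma~\ref{lem:small}, the expected total is at most $N(L+5)n^{-15}\le1/n$.

By \eqref{eq:dominate}, the expected mass discarded by (c) is at most the probability under $P_\pi$ that $R_A$ is not typical. The order has the same law under $P_\pi$ and $Q$, so Lemma~\ref{lem:typical} bounds this by $1/n$.

Altogether,
\begin{equation}\label{eq:lost}
\E\sum_S\big(\pi(S)\ell_N(S)-\mu_N(S)\big)\le\frac3n,
\end{equation}
and every term of this sum is nonnegative.

The likelihood ratio of $P_\pi$ to $Q$ on $\G_N$ is $\ell=\sum_S\pi(S)\ell_N(S)$, and the output is $\G_N$-measurable. By \eqref{eq:lost} and Lemma~\ref{lem:small}, the advantage is at most
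\[
\E(\ell-1)_+\le\E(f_N(\emptyset)-1)_++\frac3n\le\frac{25k^2}n.
\]
Finally, suppose that the algorithm outputs a vertex $\hat v$. Rule (b) ensures $f_N(\{i\})\le2K_1p=8p$ for every $i$. By \eqref{eq:lost},
\[
P_\pi(\hat v\in S)=\E\sum_{S\ni\hat v}\pi(S)\ell_N(S)\le\E f_N(\{\hat v\})+\frac3n\le\frac{10k}n.
\]
This proves Theorem~\ref{thm:main}.\qed

\subsection{Proofs of Theorems~\ref{thm:clique} and~\ref{thm:other}}\label{sec:apps}

\begin{proof}[Proof of Theorem~\ref{thm:clique}]
Theorem~\ref{thm:main} applies with every sufficiently small $\varepsilon'>0$ in place of $\varepsilon$, and $25k^2/n\to0$. This gives the lower bound.

For the upper bound, store the signs of all pairs among the first $\min\{n,\lceil7n\log_2n/k\rceil\}$ vertices. Accept if they contain a clique of size at least $3\log_2n$. Under $Q$ this has probability $o(1)$, by a union bound. Under $P_\pi$, the number of stored vertices in $S$ is hypergeometric, with mean at least $7\log_2n$ and variance at most its mean. By Chebyshev's inequality the algorithm accepts with probability $1-o(1)$.

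For $k\ge3\sqrt n$, accept if $\sum_tx_t\ge2n$. The sum has mean $0$ under $Q$ and mean $\binom k2\ge4n$ under $P_\pi$. Its variance is at most $n^2/2$ in both cases, so each error probability is at most $1/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:other}]
In each case we use Theorem~\ref{thm:main} with an arbitrarily small $\varepsilon'<\varepsilon$.

(1) Regard the rows and columns as $2n$ vertices. The union of $k$ random rows and $k$ random columns is $2k$-spread on this vertex set. An algorithm for the matrix problem can be run on the row--column pairs of our stream, which arrive in uniformly random order.

(2) Given a planted clique stream, draw $\sigma$ using free coins. Replace the sign $x$ of each pair $\{i,j\}$ by $\sigma_i\sigma_jx$ with probability $\rho$, and by a fresh uniform sign otherwise. This produces the required null and planted distributions, and uses no memory.

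(3) Plant a clique of size $k'=\lceil3k\log_2n\rceil+1$. Under $Q$ the clique number is below $3\log_2n$ with probability $1-o(1)$, and under the planted distribution it is at least $k'$. A $k$-approximation with success probability $3/4$ thus has advantage at least $1/2-o(1)$. It therefore needs $n^{2-o(1)}/k'^2=n^{2-o(1)}/k^2$ bits.
\end{proof}

\end{document}
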